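# Pareto Optimization Is an Approximation Scheme for Subset Selection in Matérn Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The evolutionary method POSS often finds nearly optimal subsets in sparse regression. Its known optimality theorem needs sensors on a line, exponentially decaying covariances, and an isolation function that imitates a dynamic program. We prove that plain POSS is a polynomial-time approximation scheme for the $R^2$ objective whenever the observation variables come from a Matérn field of fixed dimension and fixed non-integer smoothness. This includes exponential decay in the plane and in space, and the standard Matérn-3/2 and Matérn-5/2 models. The sensor positions, correlation length, variances of independent sensor noise, and target variable are arbitrary, and no condition number enters the bound. On the same class, forward regression has approximation ratio zero. The proof rests on a new structural theorem: every linear combination of Matérn observations splits into combinations of boundedly many observations, with almost no increase in total variance or total support. The degree of the polynomial depends on the dimension, smoothness and accuracy, and is very large.

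## 1 Introduction

Subset selection asks which $k$ of $n$ variables are best under a given criterion. In sparse regression the criterion is $R^2$, the explained fraction of the variance of a target. The problem is NP-hard and hard to approximate [17, 11]. General guarantees therefore depend on a parameter such as the submodularity ratio $\gamma$, for which forward regression (FR) attains the ratio $1-e^{-\gamma}$ [5]. Such bounds can vanish when variables are nearly collinear, as the readings of nearby sensors are.

Qian, Yu and Zhou [18] proposed POSS, which keeps an archive of subsets trading size against $R^2$ and improves it by random bit flips. They proved that it finds an optimal subset for the *Exponential Decay* subclass, where the sensors lie on a line. That proof uses a tailored isolation function to follow the dynamic program of Das and Kempe [4]. Their experiments use no such function, yet POSS stays close to the optimum wherever the optimum could be computed. Can plain POSS be proved nearly optimal for the covariances actually used in spatial modelling?

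Existing exact algorithms and approximation schemes exploit a chain, a tree or a narrow band in the covariance matrix or its inverse [4, 13, 1]. A scheme for bounded treewidth is known for a different objective, the total error over all variables [14]. The standard spatial model is the Matérn family [21]. At scattered sites in the plane, its covariance and precision matrices are in general both dense, and their condition number is unbounded.

We prove that, for every fixed dimension, non-integer smoothness and $\epsilon>0$, plain POSS reaches $1-\epsilon$ times the optimal $R^2$ on this family in polynomial expected time, with at most $k$ variables (Theorem 1). It sees only $R^2$ values and is never told the sites or the kernel. We know of no published approximation scheme for this problem, by any algorithm, even for exponential decay in the plane. FR has no positive ratio on it (Proposition 1).

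The main step is a decomposition theorem (Theorem 2). Its closest statistical relative is the screening effect in kriging [21], whose quantitative form in [19] depends on how evenly the sites are spread. Its closest analytic relatives are the results of Fefferman, Israel and Luli on Sobolev interpolation and smooth selection [7, 8], which hold up to constant factors. We use Fefferman's finiteness theorem [6], which also loses a constant factor, and arrange that this factor multiplies only error terms. The exchange argument follows the pattern of geometric local search [16]. Our induction over finitely many critical scales is inspired by the proofs of finiteness theorems [6, 3].

Section 2 defines the problem and Section 3 recalls POSS. Section 4 derives the guarantee from the decomposition theorem, which Section 5 proves. Section 6 concludes.

## 2 Subset Selection

### 2.1 Sparse Regression

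Let $X_1,\dots,X_n$ and $Z$ be centered random variables with $Var(Z)=1$. Put $C_{ij}=Cov(X_i,X_j)$ and $b_i=Cov(Z,X_i)$. For $u\in\mathbb R^n$, write $|u|_0$ for the size of its support, and set
$$\|u\|^2=u^TCu,\qquad \mathcal R(u)=2b^Tu-\|u\|^2 .$$

**Definition 1** (Sparse Regression). *Let $R^2(S)=\max\{\mathcal R(u):\operatorname{supp}u\subseteq S\}$. Given $k$, maximize $R^2(S)$ subject to $|S|\le k$. The optimal value is $OPT$.*

The vector $u$ attaining $R^2(S)$ satisfies $\|u\|^2=R^2(S)$.

### 2.2 The Matérn Subclass

**Definition 2** (Matérn Subclass). *Fix a dimension $d\ge1$ and a smoothness $\nu>0$, and let $s=\nu+d/2$. An instance belongs to the subclass if there are distinct sites $y_1,\dots,y_n\in\mathbb R^d$, a number $\kappa>0$ and noise levels $\tau_i\ge0$ such that, after rescaling the variables,*
$$C_{ij}=(2\pi)^{-d}\int_{\mathbb R^d}\frac{e^{\mathrm i\xi\cdot(y_i-y_j)}}{(\kappa^2+|\xi|^2)^{s}}\,d\xi+\tau_i^2\,\mathbf 1[i=j].$$

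Nothing is assumed about $Z$. For $\nu=1/2$ the integral is proportional to $e^{-\kappa|y_i-y_j|}$, so Exponential Decay is the case $d=1$, $\nu=1/2$, $\tau=0$. A ridge penalty amounts to adding independent noise to each variable. The regularized objective in Section 5.2 of [18] is therefore covered too.

## 3 The POSS Method

We use POSS with a constant isolation function, as in the experiments of [18]. Give a set $S$ the two costs $-R^2(S)$ and $|S|$, with the first replaced by $+\infty$ if $S=\emptyset$ or $|S|\ge2k$.

**Algorithm 1** (POSS [18]). Start with the archive $\{\emptyset\}$ and repeat $T$ times:

1. Draw $S$ uniformly from the archive.
2. Form $S'$ by flipping the membership of each variable independently with probability $1/n$.
3. Discard $S'$ if some archived set is no worse in both costs and better in one. Otherwise remove the archived sets that are no better than $S'$ in both costs, and insert $S'$.

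Return the best archived set of size at most $k$.

The archive always contains $\emptyset$ and has at most $2k$ members. Once a set of size at most $k$ has been generated, the archive always holds a set that is no larger and has no smaller $R^2$. Each iteration evaluates $R^2$ once. We write $\mathbb E[T]$ for the expected number of iterations until a desired set is archived.

## 4 POSS for the Matérn Subclass

### 4.1 On the Approximation Guarantee

**Theorem 1.** *Fix $d\ge1$, a non-integer $\nu>0$ and $\epsilon\in(0,1)$. There is $c=c(d,\nu,\epsilon)$ such that, on every instance of the Matérn subclass, POSS with $\mathbb E[T]\le c\,k^2n^c$ finds a set $S$ with $|S|\le k$ and $R^2(S)\ge(1-\epsilon)OPT$.*

The only property of $C$ that the proof needs is the following.

**Theorem 2** (Decomposition). *Fix $d\ge1$, a non-integer $\nu>0$ and $\epsilon\in(0,1)$. There is $q=q(d,\nu,\epsilon)$ with the following property. Let $C$ be as in Definition 2, and let $\mu$ be a vector with support $E$. Then there are finitely many weights $p_a>0$ and nonzero vectors $\mu_a$, each supported on at most $q$ elements of $E$, such that*
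$$\sum_ap_a\mu_a=\mu,\qquad \sum_ap_a\|\mu_a\|^2\le(1+\epsilon)\|\mu\|^2,\qquad \sum_ap_a|\mu_a|_0\le(1+\epsilon)|E| .$$
*Moreover, all but $\epsilon|E|$ elements $y\in E$ are* intact*: some part has $p_a=1$ and agrees with $\mu$ at $y$.*

Theorem 2 turns the step from a current solution to the optimum into small moves.

**Lemma 1.** *Let $|u|_0,|v|_0\le k$, and let $(p_a,w_a)$ decompose $w=v-u$ as in Theorem 2 with accuracy $\delta\le1/2$. Then $\sum p_a\le3k$, and*
$$\sum_ap_a\big(\mathcal R(u+w_a)-\mathcal R(u)\big)\ge\mathcal R(v)-\mathcal R(u)-\delta\|w\|^2,$$
$$\sum_ap_a\big(|u+w_a|_0-|u|_0\big)\le|v|_0-|u|_0+6\delta k .$$

*Proof.* The support $E$ of $w$ has at most $2k$ elements, so $\sum p_a\le(1+\delta)2k\le 3k$. Expanding the quadratic shows that the first sum equals $\mathcal R(v)-\mathcal R(u)+\|w\|^2-\sum p_a\|w_a\|^2$.

For the second sum, designate for each intact $y$ one part that witnesses it. This element–part incidence contributes exactly $\mathbf 1[v_y\ne0]-\mathbf 1[u_y\ne0]$. These contributions total at most $|v|_0-|u|_0+\delta|E|$. All other incidences have total weight at most $2\delta|E|$, and each raises a support size by at most one. $\square$

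**Proof of Theorem 1.** Assume $OPT>0$. Let $\delta=\epsilon/15$, $q=q(d,\nu,\delta)$ and $k_0=3q^2/\delta^3$. An iteration selects a prescribed archived set and flips exactly a prescribed set of $j\ge1$ bits with probability at least $1/(2ekn^j)$. If $k<k_0$, an optimal set is thus generated from $\emptyset$ within $2ekn^{k_0}$ expected iterations. So let $k\ge k_0$, and define
$$g(x)=OPT\cdot\Big(\frac{\max\{0,\,x-(1-2\delta)k\}}{\delta k}\Big)^2,\qquad \Phi(S)=R^2(S)-g(|S|).$$
Let $S$ maximize $\Phi$ among archived sets of size at most $k$. This maximum lies in $[0,OPT]$ and never decreases. Since $g(|S|)\le OPT$, we have $|S|\le(1-\delta)k\le k-q$.

Suppose $R^2(S)<(1-15\delta)OPT$. Let $v$ be an optimal $k$-sparse vector. Let $u$ have support exactly $S$ and be as close as we like to the least-squares vector of $S$. Apply Lemma 1 to $(u,v)$ and to $(u,0)$. Multiply the first family of weights by $1-8\delta$ and the second by $8\delta$, and unite the families.

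The total weight is at most $3k$. Each set $S_a=\operatorname{supp}(u+w_a)$ differs from $S$ in at most $q$ elements, so $|S_a|\le k$. At the least-squares vector, both $\|v-u\|^2$ and $\|u\|^2$ are at most $4\,OPT$. Allowing $\delta\,OPT$ for the perturbation of $u$, Lemma 1 gives
$$\sum_ap_a\big(R^2(S_a)-R^2(S)\big)\ge(1-13\delta)OPT-R^2(S)\ge2\delta\,OPT,$$
$$\sum_ap_a(|S_a|-|S|)\le(1-2\delta)k-|S| .$$
The derivative $g'(|S|)$ is nonnegative, and it vanishes unless the last right-hand side is negative. By Taylor's formula,
$$\sum_ap_a\big(g(|S_a|)-g(|S|)\big)\le3k\cdot OPT\,q^2/(\delta k)^2\le\delta\,OPT .$$
Hence some $S_a$ has $\Phi(S_a)\ge\Phi(S)+\delta\,OPT/(3k)$.

Until the goal is reached, each iteration therefore raises the maximum of $\Phi$ by this amount with probability at least $1/(2ekn^q)$. There are at most $3k/\delta$ such rises, so $\mathbb E[T]\le6ek^2n^q/\delta$. $\square$

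The guarantee tolerates small errors in the model.

**Corollary 1.** *Theorem 1 also holds for any instance whose covariance matrix $\hat C$ satisfies $|u^T(\hat C-C)u|\le(\epsilon/100)\,u^TCu$ for all $2k$-sparse $u$, where $C$ is as in Definition 2.*

*Proof.* Apply Theorem 2 to $C$ with accuracy $\epsilon/100$. For a $2k$-sparse vector, the same decomposition has accuracy $\epsilon/15$ for $\hat C$. Nothing else was used above. $\square$

By the usual restricted isometry argument [2], this condition holds with high probability for the sample covariance of $O(\epsilon^{-2}k\log n)$ independent Gaussian observations. In that setting the guarantee applies to the training $R^2$.

### 4.2 On Forward Regression

FR adds, $k$ times, the variable that increases $R^2$ most.

**Example 1.** Place noiseless unit-variance sensors $X_1,\dots,X_{k+2}$ at $0,h,R,2R,\dots,kR$ on a line. Let $\rho=Cov(X_1,X_2)$, and let $Z$ be proportional to $(X_1-X_2)/\sqrt{2-2\rho}+t\sum_{i\ge3}X_i$, with $t>0$.

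**Proposition 1.** *For every $d$, $\nu$ and $k\ge2$, the infimum of the approximation ratio of FR over the Matérn subclass is zero.*

*Proof.* Choose $h$ so small that $(1-\rho)/2<t^2$, and consider the limit $R\to\infty$. Up to a common factor, $X_1$ or $X_2$ alone gains $(1-\rho)/2$, each distant variable gains $t^2$, and $\{X_1,X_2\}$ gains $1$. So FR takes the $k$ distant variables and has ratio at most $kt^2$. The comparisons are strict, so FR selects the same set for large finite $R$. Now let $t\to0$. $\square$

## 5 Proof of the Decomposition Theorem

We cut $\mu$ into smooth pieces of about $N$ sites and subtract from each its moments of order below $\nu$. What remains has nearly additive variance. The moments are the obstacle, because they can be huge and cancel only against distant pieces. We therefore collect the pieces into bounded groups whose moments can be cancelled with a few extra sites. Fefferman's theorem supplies those sites.

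We identify variables with their sites. It suffices to prove the theorem with $\epsilon$ replaced by an absolute multiple of $\epsilon$, for small $\epsilon$.

### 5.1 Preliminaries

**Reduction to one ball.** Rescale so that $\kappa=1$. Take a smooth $\chi\ge0$ whose integer translates sum to one and whose support has volume at most $1+\epsilon^2$. For $j\in\mathbb Z^d$ and $z$ uniform in $[0,1]^d$, let $\mu^j=\chi(\cdot/R-j-z)\mu$.

Then $\mathbb E\sum_j\|\mu^j\|^2$ is obtained from $\|\mu\|^2$ by multiplying $C_{xy}$ by $\int e^{\mathrm i\zeta\cdot(x-y)/R}\omega(\zeta)\,d\zeta$. Here $\omega=(2\pi)^{-d}|\hat\chi|^2$ has integral at most one. This does not increase the noise term, and it replaces the spectral density by
$$\int(1+|\xi-\zeta/R|^2)^{-s}\omega(\zeta)\,d\zeta\le(1+|\xi|^2)^{-s}\int(1+|\zeta|/R)^{2s}\omega(\zeta)\,d\zeta .$$
For $R=R(d,\nu,\epsilon)$ large, the last integral is at most $1+\epsilon$.

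The excess $\sum_j|\mu^j|_0-|E|$ is nonnegative with mean at most $\epsilon^2|E|$, so it is at most $\epsilon|E|$ with probability at least $1-\epsilon$. For some $z$ in that event, $\sum\|\mu^j\|^2\le\frac{1+\epsilon}{1-\epsilon}\|\mu\|^2$. It is enough to decompose each $\mu^j$. After rescaling again, we may assume that **$E$ lies in the closed unit ball $\mathbb B$ and $\kappa$ depends only on $d,\nu,\epsilon$.**

From now on $K$, and the constants in $\lesssim$, $\approx$ and $O(\cdot)$, depend only on $d,\nu,\epsilon$. A small parameter $\eta$ will be fixed at the end, and $K_\eta$ may also depend on it.

**Test functions.** Let $H$ be the space of pairs $F=(F^\circ,F^\bullet)\in H^s(\mathbb R^d)\oplus\mathbb R^E$, where $H^s$ is the Sobolev space. Put
$$\Lambda F=\big((\kappa^2-\Delta)^{s/2}F^\circ,\,F^\bullet\big),\qquad \|F\|=\|\Lambda F\|_2 .$$
The *value* of $F$ at a site $y$ is $F^\circ(y)+\tau_yF^\bullet_y$. A vector $\mu\in\mathbb R^E$ acts on $F$ through these values, and its dual norm is exactly $\|\mu\|$. A scalar function multiplies both components. An ordinary function $G$ is identified with $(G,0)$. Derivatives and Hölder norms of $F$ refer to $F^\circ$. Sobolev embedding gives $\|F\|_{C^\nu}\lesssim\|F\|$.

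**Jets.** Let $m=\lfloor\nu\rfloor$ and $\theta=\min\{\nu-m,\,m+1-\nu\}>0$. Let $\mathcal P$ be the space of polynomials of degree at most $m$, and $D=\dim\mathcal P$. The *jet* $J_xF\in\mathcal P$ is the Taylor polynomial of $F$ at $x$. Define
$$|P|_{x,\ell}^2=\sum_{|\alpha|\le m}\ell^{2(|\alpha|-\nu)}|\partial^\alpha P(x)|^2 .$$
For $|x-y|\le\ell\le\ell'$ we have
$$(\ell/\ell')^\nu|P|_{x,\ell}\le|P|_{x,\ell'}\le(\ell/\ell')^{\theta}|P|_{x,\ell},\tag{1}$$
$$|P|_{y,\ell}\approx|P|_{x,\ell},\qquad|J_xG-J_yG|_{x,\ell}\lesssim\|G\|_{C^\nu}.\tag{2}$$

**Atoms.** Fix an integer $\bar m>s+d+2$. A *bump* on a ball of radius $\ell\lesssim1$ is a $C^{\bar m}$ function $\psi$ supported there, with $|\partial^\alpha\psi|\le\ell^{-|\alpha|}$ for $|\alpha|\le\bar m$. An *atom* is $\ell^\nu\psi$. An atom *of a dyadic cube* of side at most one is an atom on a concentric ball, larger by a fixed large factor. We use three standard facts [9, 15].

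- **(W1)** For atoms $\Theta_Q$ of distinct dyadic cubes, $\|\sum c_Q\Theta_Q\|^2\lesssim\sum c_Q^2$.
- **(W2)** Daubechies wavelets of class $C^{\bar m}$, normalized as atoms, form a Riesz basis of $H^s$ with $O(1)$ elements per cube. The coefficients of $G$ are $O(\|G\|_{C^\nu})$.
- **(W3)** If $F\in H$ represents a functional $\phi$, then $\|F\|_{C^\nu}\lesssim\sup_\Theta|\phi(\Theta)|$, where $\Theta$ ranges over atoms.

Fact (W3) is the wavelet description of the Besov space $B^{-\nu-d}_{\infty,\infty}$, which $(\kappa^2-\Delta)^{-s}$ maps onto $C^\nu$.

Let $r_0<2$ be the exponent conjugate to $2+2/d$. Let $(\mathcal MU)^{r_0}$ be the Hardy–Littlewood maximal function of $|U^\circ|^{r_0}$. Then $\|\mathcal MU\|_2\lesssim\|U\|_2$ [20].

**Lemma 2.** *Let $\psi$ be a bump on $B=B(x,\ell)$, let $F\in H$, and let $U\in L^2\oplus\mathbb R^E$. Then*

*(a) $\|\psi(F-J_xF)\|\lesssim\|F\|$;*

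*(b) $|\langle U,\Lambda(\psi(F-J_xF))-\psi\Lambda F\rangle|\le(\eta\|F\|+K_\eta\|F\|_{C^\nu})\,|B|^{1/2}\inf_B\mathcal MU$.*

*Proof.* The noise component is harmless in (a) and cancels in (b). Replace $F$ by $f(z)=\ell^{-\nu}F^\circ(x+\ell z)$, and rescale $U$ isometrically. This preserves the homogeneous $H^s$ and $C^\nu$ seminorms. The ball becomes the unit ball, and the symbol of $\Lambda$ becomes $\lambda(\xi)=(\kappa^2\ell^2+|\xi|^2)^{s/2}$.

(a) The part of $f$ with frequencies $|\xi|>1$ has $H^s$ norm, and hence jet, of size $O(\|F\|)$. For the remaining part, all derivatives of orders $m+1,\dots,\bar m$ are $O(\|F\|)$, by Cauchy–Schwarz and $m+1>\nu$. So that part minus its jet is $O(\|F\|)$ in $C^{\bar m}$ on bounded balls. Thus $\|\psi(f-J_0f)\|_{H^s}\lesssim\|F\|$. Scaling back proves (a).

(b) Write $f=J_0f+f_1+f_2$, where $f_1$ is $f-J_0f$ times a cutoff that equals one on $B(0,2)$. Then $\|f_1\|_{H^s}\lesssim\|F\|$ and $\|f_1\|_2\lesssim\|F\|_{C^\nu}$. The function paired with $U$ is
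$$e=[\Lambda,\psi]f_1-\psi\Lambda f_2-\psi\Lambda J_0f .$$
We have $|\lambda(\xi)-\lambda(\zeta)|\lesssim(1+|\zeta|)^{s-1}(1+|\xi-\zeta|)^{s+1}$. Young's inequality and interpolation give
$$\|[\Lambda,\psi]f_1\|_{H^{1/2}}\lesssim\|f_1\|_{H^{s-1/2}}\le\eta\|F\|+K_\eta\|F\|_{C^\nu}.$$
Away from the origin the kernel of $\Lambda$ is $O(|z|^{-d-s})$. Also $|f_2(z)|\lesssim\|F\|_{C^\nu}|z|^\nu$, and $\nu<s$. Hence $|\psi\Lambda f_2|\lesssim\|F\|_{C^\nu}$. The same bound holds for $\psi\Lambda J_0f$: in the original coordinates, $\Lambda J_xF$ is a polynomial with coefficients $O(\|F\|_{C^\nu})$, and rescaling multiplies it by $\ell^{d/2}$.

Since $H^{1/2}\subset L^{2+2/d}$, we get $\|e\|_{2+2/d}\lesssim\eta\|F\|+K_\eta\|F\|_{C^\nu}$. For $|z|>2$ we have $|e(z)|=|\Lambda(\psi f_1)(z)|\lesssim|z|^{-d-s}\|F\|_{C^\nu}$. Apply Hölder's inequality on $B(0,2)$ and on each dyadic shell outside it, and adjust $\eta$. $\square$

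### 5.2 A Partition of Unity

Tightly clustered sites force us to allow long annuli as pieces.

**Lemma 3.** *Let $Y,X_0\subset\mathbb B$ be finite, let $N\ge N_0(d)$, and suppose $M=|Y|/N+|X_0|\ge1$. There are a finite set $X$ with $X_0\subseteq X\subset\mathbb B$, and $O(M)$ smooth functions $\chi_r\ge0$ supported in $B(0,3)$, with* centers *$x_r\in X$. Writing $\delta(z)=\operatorname{dist}(z,X)$, they satisfy the following.*

*(a) $\sum\chi_r\le1$, with equality on $B(0,2)$. The sets $Y_r=\{y\in Y:\chi_r(y)\ne0\}$ satisfy $|Y_r|\le N$ and $\sum|Y_r|\le(1+\epsilon)|Y|$.*

*(b) On the support of $\chi_r$ we have $|z-x_r|\lesssim\delta(z)$ and $|\partial^\alpha\chi_r|\lesssim\delta(z)^{-|\alpha|}$. Each ball $B(z,\delta(z)/2)$ meets $O(1)$ supports.*

*(c) Each $\chi_r$ is a bounded combination of at most two bumps on balls centered at $x_r$. All these balls contain subsets of comparable volume that have bounded overlap.*

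*(d) If $\|G\|_{C^\nu}\le1$, the wavelet coefficients of $\mathcal WG=\sum_r\chi_rJ_{x_r}G$ are $O(1)$, and their absolute values sum to $O(M)$.*

*Proof.* **Centers.** Let $N_1$ be a small constant fraction of $N$. Around each $y\in Y$ take the smallest closed ball holding at least $N_1$ points of $Y$, and select disjoint balls greedily by increasing radius. (Select none if $|Y|<N_1$.) Let $X$ consist of their centers, $X_0$ and the origin. Then $|X|=O(M)$, and a set containing $y\in Y$ with diameter below $\delta(y)/2$ holds fewer than $N_1$ points of $Y$.

Take a Whitney partition of unity $\{\zeta_W\}$ of $\mathbb R^d\setminus X$ [20]. Its cubes $W$ have side comparable to $\delta$, and we make the supports have diameter at most $\delta/10$. Keep the cubes whose supports meet $B(0,2)$.

**Pieces.** Choose nested maximal $2^{-j}$-separated sets $X^j\subseteq X$ for $j\ge-1$. If $\delta\in(2^{-j},2^{1-j}]$ at the center of $W$, assign $W$ to the pair $(x,j)$, where $x$ is the nearest point of $X^j$. Each pair receives $O(1)$ cubes, whose supports hold at most $N/3$ points of $Y$.

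Call $(x,j)$, with $x\in X^j$, *isolated* if $j\ge10$ and $X^{j+5}\cap B(x,2^{10-j})=\{x\}$. Only $O(|X|)$ pairs are not isolated. Indeed, if $j\ge10$ and a second point lies in this intersection, one of the two points entered the nets at a level in $[j-10,j+5]$. Charge the pair to that point. By packing, each point is charged $O(1)$ times.

The isolated pairs therefore form $O(M)$ runs $(x,j_1),\dots,(x,j_2)$, including one infinite run for each $x$. Cut runs greedily until the supports in each hold at most $N$ points of $Y$, counting $x$ for an infinite run. This needs $O(|Y|/N)$ cuts.

A *piece* $r$ is a run or a non-isolated pair that has at least one cube. Its center is $x$, and $\zeta_r$ is the sum of its $\zeta_W$. For a run, isolation shows that every cube whose support meets the shell
$$2^{3-j_2}\le|z-x|\le2^{-j_1-2}$$
belongs to that run. So $\zeta_r=1$ on this shell. For an infinite run put $\zeta_r(x)=1$.

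**Small overlap.** At most $n_0=n_0(d)$ of the $\zeta_r$ are nonzero at any point. Among sufficiently many disjoint subintervals of $(0,1/n_0)$ of equal length, choose one containing at most $\epsilon|Y|/n_0$ of the values $\zeta_r(y)$. Let $h$ rise smoothly from $0$ to $1$ across it, and set
$$\chi_r=h(\zeta_r)\prod_{r'<r}\big(1-h(\zeta_{r'})\big).$$
A point of $Y$ with no value in the chosen interval lies in exactly one $Y_r$. This gives (a). Part (b) follows from the properties of Whitney cubes.

For (c), a piece spanning boundedly many levels is a multiple of one bump. A longer run has $\chi_r=1$ on its shell. Filling in the hole writes it as a difference of two multiples of bumps, or as one if the run is infinite. Each of these balls can be taken to contain a Whitney cube of the piece with comparable size.

**Part (d).** Let $x\in X$ be nearest to $z\in B(0,3)$. By (2) and (b), $|\partial^\alpha(\mathcal WG-J_xG)(z)|\lesssim\delta(z)^{\nu-|\alpha|}$. As in Whitney's extension theorem [20], it follows that $\|\mathcal WG\|_{C^\nu}\lesssim1$, so the coefficients are bounded.

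On the shells, $\mathcal WG$ is a polynomial of degree at most $m$. Hence each derivative of order $m+1$ is a sum of $O(M)$ terms, each $O(\ell_W^{\nu-m-1})$ times a bump at the scale $\ell_W$ of a Whitney cube. Integrate by parts in the formula for a wavelet coefficient. At a scale $\ell\ge\ell_W$, one term contributes $O((\ell_W/\ell)^{\nu-m-1+d})$ to $O(1)$ coefficients. At a scale $\ell<\ell_W$, it contributes $O((\ell/\ell_W)^{\bar m-\nu})$ to $O((\ell_W/\ell)^d)$ coefficients. Both series converge geometrically. The scaling functions add $O(1)$. $\square$

### 5.3 Compatible Functions

A closed symmetric convex set $\sigma\subseteq\mathcal P$ is *Whitney convex at $x$ with constant $A$* if the following holds for all $\ell\le1$. Whenever $P\in\sigma$ and $P_1\in\mathcal P$ satisfy $|\partial^\alpha P(x)|\le\ell^{\nu-|\alpha|}$ and $|\partial^\alpha P_1(x)|\le\ell^{-|\alpha|}$ for $|\alpha|\le m$, we have $J_x(P_1P)\in A\sigma$.

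**Fefferman's theorem** ([6], for the modulus $t^{\nu-m}$). *There is $k^\#=k^\#(m,d)$ with the following property. At each point $x$ of a set in $\mathbb R^d$, let a polynomial $P_x\in\mathcal P$ and a Whitney convex set $\sigma(x)$ with constant $A$ be given. Suppose that, for any at most $k^\#$ of the points, some function of $C^\nu$ norm at most one has its jets in $P_x+\sigma(x)$ at those points. Then some $G$ with $\|G\|_{C^\nu}\le A'$ has $J_xG\in P_x+A'\sigma(x)$ at all the points, where $A'=A'(A,m,d)$.*

For $m=0$ the sets are intervals, and the statement follows from McShane's extension formula.

Fix an integer $N'\ge N_0(d)$, and let $k_1=Dk^\#+1$. Say that $G$ is *$A$-compatible* with $f\in\mathbb R^E$ if $\|G\|_{C^\nu}\le A$ and the following holds. For every $x\in\mathbb B$ and every $Y\subseteq E$ with $|Y|\le N'$, some $F\in H$ of norm at most $A$ has values $f$ on $Y$ and $J_xF=J_xG$.

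Let $\mathcal G$ be the symmetric convex set of functions that are $1$-compatible with $0$.

**Lemma 4.** *Let $f\in\mathbb R^E$, and let $X_0\subset\mathbb B$ be finite.*

*(a) Prescribe jets on $X_0$. Suppose that for every $Y\subseteq E$ with $|Y|\le k_1N'$, some $F$ of norm at most one has these jets and has values $f$ on $Y$. Then some $G$ with these jets is $K$-compatible with $f$.*

*(b) Let $G$ be $K$-compatible with $f$, let $1\le|X_0|\lesssim1$, and let $Y\subseteq E$ have $|Y|\lesssim N'$. Then some $F$ with $\|F\|\lesssim1$ has values $f$ on $Y$ and the same jets as $G$ on $X_0$.*

*Proof.* (a) For $x\in\mathbb B\setminus X_0$ let
$$\sigma(x)=\bigcap_{|Y|\le N'}\{J_xF:\ \|F\|\le2,\ F\text{ has values }0\text{ on }Y\},$$
and let $\sigma(x)=\{0\}$ on $X_0$. Each set in the intersection is Whitney convex with constant $O(1)$. To see this, let $P=J_xF$ and $P_1$ be as in the definition, and let $\zeta$ be a cutoff at scale $\ell$ that equals one near $x$. Then
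$$\zeta P_1F=\zeta P_1(F-P)+\zeta P_1P$$
has values $0$ on $Y$ and jet $J_x(P_1P)$. Its norm is $O(1)$ by Lemma 2(a) and (W1). So $\sigma(x)$ is Whitney convex as well.

Fix at most $k^\#$ points. For each $Y$ with $|Y|\le N'$, consider the tuples of jets at these points of all $F$ as in the hypothesis for that $Y$. These are convex sets in dimension at most $k_1-1$, and any $k_1$ of them meet. By Helly's theorem they all meet.

Applied to a single point $x$, this gives a jet $P_x$ attainable for every $Y$. Applied to $k^\#$ points, it gives a function of $C^\nu$ norm $O(1)$ whose jets there lie in $P_x+\sigma(x)$. Fefferman's theorem, after rescaling by a constant, yields $G$ with $J_xG\in P_x+K\sigma(x)$ throughout $\mathbb B$. This proves (a).

(b) Apply Lemma 3 to $Y,X_0,N'$, obtaining $O(1)$ pieces. Choose $F_r$ of norm $O(1)$ with values $f$ on $Y_r$ and $J_{x_r}F_r=J_{x_r}G$. Put
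$$F=\sum_r\chi_rF_r=\mathcal WG+\sum_r\chi_r(F_r-J_{x_r}F_r).$$
Its norm is $O(1)$ by Lemmas 3(d) and 2(a), and it has values $f$ on $Y$. It has the required jets because only a piece centered at $x$ is nonzero near $x\in X_0$. $\square$

### 5.4 The Pieces of $\mu$

Let $N=K_1N'$, where the integer constant $K_1$ will be chosen in Section 5.6. Assume $M=|E|/N\ge1$, and apply Lemma 3 to $E,\emptyset,N$. Write $E_r$ for the sites of piece $r$. Split $\chi_r\mu=\phi_r+\pi_r$ by setting
$$\phi_r(F)=\mu\big(\chi_r(F-J_{x_r}F)\big),\qquad\pi_r(F)=\mu(\chi_rJ_{x_r}F).$$
Thus $\pi_r$ carries the moments of the piece.

Let $\beta(Q)$ be the supremum of $|\mu(\Theta)|$ over atoms of the dyadic cube $Q$. By (W1),
$$\sum_Q\beta(Q)^2\lesssim\|\mu\|^2.\tag{3}$$
Let $\Gamma(M)$ be the sum of the $\lfloor M\rfloor$ largest $\beta(Q)$. Call a quantity **negligible** if it is at most
$$K\eta\sqrt M\,\|\mu\|+K_\eta\Gamma(M).$$
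We need four estimates.

**Total moments.** Since $\sum_r\pi_r(G)=\mu(\mathcal WG)$, Lemma 3(d) gives
$$\Big|\sum_r\pi_r(G)\Big|\lesssim\Gamma(M)\|G\|_{C^\nu}.\tag{4}$$

**Norms.** Write $\mu(F)=\langle U,\Lambda F\rangle$ with $\|U\|_2=\|\mu\|$. Let $\omega_r$ be the sum of $|B|^{1/2}\inf_B\mathcal MU$ over the balls of piece $r$. Lemma 3(c) gives $\sum\omega_r^2\lesssim\|\mu\|^2$. Lemma 2(b) with $\eta=1$ gives $\|\phi_r\|\le\|\chi_rU\|_2+K\omega_r$. Therefore
$$\sum_r\omega_r+\sum_r\|\phi_r\|\lesssim\sqrt M\,\|\mu\|.\tag{5}$$

**Individual moments.** For $G\in\mathcal G$, Lemma 4(b) gives $F$ of norm $O(1)$ with values $0$ on $E_r$ and $J_{x_r}F=J_{x_r}G$. Then $\pi_r(G)=-\phi_r(F)$, so
$$|\pi_r(G)|\lesssim\|\phi_r\|\qquad(G\in\mathcal G).\tag{6}$$

**Single atoms.** Let $\beta_r$ be the supremum of $|\mu(\chi_r\Theta)|$ over atoms on balls $B(z,\ell)$ with $\ell\le c_0|z-x_r|$, for a small constant $c_0$. By Lemma 3(b), such a product $\chi_r\Theta$ is a bounded multiple of an atom of a dyadic cube, and each cube arises for $O(1)$ pieces. Hence $\sum_r\beta_r\lesssim\Gamma(M)$.

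Suppose that $f(x_r)=0$ and that, for some $\ell$ and all $|\alpha|\le\bar m$,
$$|\partial^\alpha f(z)|\le t^{\nu-|\alpha|}\min\{t/\ell,\ell/t\}^{\theta},\qquad t=|z-x_r|.\tag{7}$$
A Whitney partition of $\mathbb R^d\setminus\{x_r\}$ splits $f$ into multiples of such atoms, with coefficients summing to $O(1)$. So $|\mu(\chi_rf)|\lesssim\beta_r$.

An arbitrary atom $\Theta$ either occurs in the definition of $\beta_r$ or lies within $O(1)$ radii of $x_r$. In the second case, Taylor's formula shows that $\Theta-J_{x_r}\Theta$ satisfies (7) up to a constant. Thus
$$\sup_\Theta|\phi_r(\Theta)|\lesssim\beta_r.\tag{8}$$

A *grouping* is a family of nonnegative vectors $t_a=(t_{ar})_r$ with $\sum_at_{ar}=1$ for every $r$. Write $\chi_a=\sum_rt_{ar}\chi_r$, and define $\phi_a,\pi_a,\omega_a,\beta_a$ in the same way. Note that
$$\sum_a\|\chi_aU\|_2^2\le\|\mu\|^2.\tag{9}$$

**Lemma 5.** *For every grouping, $\|\phi_a\|\le\|\chi_aU\|_2+e_a$, where $e_a\ge0$ and $\sum e_a$ is negligible.*

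*Proof.* Let $F$ represent $\phi_a$. By (W3) and (8), $\|F\|_{C^\nu}\lesssim\beta_a$. Lemma 2(b) gives
$$\|\phi_a\|^2=\phi_a(F)\le\|\chi_aU\|_2\|\phi_a\|+\omega_a\big(K\eta\|\phi_a\|+K_\eta\beta_a\big).$$
Solve this quadratic inequality and use $\sqrt{K_\eta\omega_a\beta_a}\le\eta\omega_a+K_\eta\beta_a/\eta$. We may thus take $e_a=K\eta\omega_a+K_\eta\beta_a$, whose sum is negligible by (5). $\square$

The next lemma localizes (4). Write $\pi_Q=\sum_{x_r\in Q}\pi_r$.

**Lemma 6.** *Take finitely many disjoint cubes $Q$ of sides $\ell_Q\le1$. For each, let $G_Q\in K\mathcal G$ satisfy $|J_xG_Q|_{x,\ell_Q}\le K_\eta$ at some $x\in Q$. Call $r$* marginal *if $x_r$ lies in some $Q$ within $\eta\ell_Q$ of its boundary. Then $\sum_Q|\pi_Q(G_Q)|$ is at most $K\sum_{r\text{ marginal}}\|\phi_r\|$ plus a negligible quantity.*

*Proof.* Take smooth cutoffs $0\le\psi_Q\le1$ supported inside $Q$ and equal to one at distance at least $\eta\ell_Q$ from its boundary. For any signs, $\sum\pm\psi_QG_Q$ has $C^\nu$ norm at most $K_\eta$. So $\sum_Q|\pi_Q(\psi_QG_Q)|$ is negligible by (4). In view of (5) and (6), it remains to prove that, for $x_r\in Q$,
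$$|\pi_r(\psi_QG_Q)-\psi_Q(x_r)\pi_r(G_Q)|\le K\eta\|\phi_r\|+K_\eta\beta_r .$$

Put $P=J_{x_r}G_Q$ and $P_1=J_{x_r}\psi_Q-\psi_Q(x_r)$. The difference on the left is $\mu(\chi_rJ_{x_r}(P_1P))$. By Lemma 4(b), take $F$ of norm $O(1)$ with jet $P$ at $x_r$ and values $0$ on $E_r$.

Let $\zeta$ be a cutoff equal to one near $x_r$, at scale $\eta'\ell_Q$. Since $P_1(x_r)=0$, we can choose $\eta'$ in terms of $\eta$ so that $\zeta P_1$ is $\eta$ times a bump. As $\mu(\chi_r\zeta P_1F)=0$,
$$\mu\big(\chi_rJ_{x_r}(P_1P)\big)=\mu\big(\chi_r[J_{x_r}(P_1P)-\zeta P_1P]\big)-\phi_r\big(\zeta P_1(F-P)\big).$$
The last term is $O(\eta\|\phi_r\|)$ by Lemma 2(a). The bracket vanishes to order $m+1$ at $x_r$, and is a polynomial of degree at most $m$ outside the support of $\zeta$. Also $|P|_{x_r,\ell_Q}\le K_\eta$ by (2). So the bracket satisfies (7) with $\ell=\ell_Q$, up to a factor $K_\eta$. $\square$

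### 5.5 Grouping the Pieces

For a functional $\pi$ on jets, write $[\pi]=\sup_{G\in\mathcal G}|\pi(G)|$.

**Lemma 7.** *There is $T_0=T_0(d,\nu,\epsilon)$, independent of $K_1$ and $\eta$, such that for all small $\eta$ some grouping has the following properties.*

- *It has no more groups than there are pieces, and each group involves at most $T_0$ pieces.*
- *The number of piece–group incidences exceeds the number of pieces by at most $\epsilon M$.*
- *The sum $\sum_a[\pi_a]$ is negligible.*

*Proof.* The sites may occupy unboundedly many scales. We show that only $D$ scales matter at any one center, and merge groups once at each.

**Critical scales.** Let $\Sigma(x)=\{J_xG:G\in\mathcal G\}$, and define its widths
$$d_j(x,\ell)=\inf_{\dim V\le j}\ \sup_{P\in\Sigma(x)}\ \inf_{P'\in V}|P-P'|_{x,\ell}\qquad(0\le j\le D).$$
If $d_j(x,\cdot)\equiv0$, put $\ell_j(x)=0$. Otherwise (1) gives a unique $\ell_j(x)>0$ at which $d_j=1/\eta$. For small $\eta$,
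$$1\ge\ell_0(x)\ge\dots\ge\ell_D(x)=0.$$
If $|x-y|\le\ell$, then (2) gives $d_j(y,\ell)\lesssim d_j(x,\ell)+1$, and likewise with $x$ and $y$ exchanged. Together with (1), this yields
$$|x-y|\le\ell_j(x)\ \Longrightarrow\ \ell_j(y)\approx\ell_j(x).\tag{10}$$

**Between consecutive scales.** Let $\ell=\ell_j(x)$ and $\ell'=\ell_{j-1}(x)>0$. We claim:

> (∗) If $P\in K\Sigma(x)$ and $|P|_{x,\ell'}\lesssim1$, then some $P''\in K\eta\Sigma(x)$ satisfies $|P-P''|_{x,\ell}\le K_\eta$. If $\ell=0$, we can take $P''=P$.

If $\ell\ge\eta^{1/\theta}\ell'$, take $P''=0$ and use (1). Otherwise, by John's theorem, give the span of $\Sigma(x)$ a Euclidean norm $|\cdot|$ comparable to the gauge of $\Sigma(x)$. The widths are then comparable to singular values.

Since $d_j(x,\ell)=1/\eta$, there is a subspace $V'$ of codimension $j$ on which $|\cdot|_{x,\ell}\lesssim|\cdot|/\eta$. On $V'$, (1) gives $|\cdot|_{x,\ell'}\lesssim|\cdot|$. If $\ell=0$, the span has dimension $j$ and we take $V'=\{0\}$. Since $d_{j-1}(x,\ell')=1/\eta$, there is a subspace $V''$ of dimension $j$ on which $|\cdot|_{x,\ell'}\gtrsim|\cdot|/\eta$.

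For small $\eta$ these subspaces are complementary. Writing $P=P'+P''$ accordingly,
$$|P''|/\eta\lesssim|P|_{x,\ell'}+|P'|_{x,\ell'}\lesssim1+|P''| .$$
So $|P''|\lesssim\eta$ and $|P'|\lesssim1$, which proves (∗).

**Cells.** Translate the dyadic grid uniformly at random. The *cells of level $j$* are of two kinds:

- the maximal cubes $Q$ containing a center $x$ with $\operatorname{diam}Q\le\ell_j(x)$;
- the individual pieces $r$ with $\ell_j(x_r)=0$, for which $\pi_Q$ means $\pi_r$.

By (10) and maximality, $\operatorname{diam}Q\approx\ell_j(x)$ for every center $x$ in a cube $Q$ of level $j$. The cells of each level partition the pieces, and level $j$ refines level $j-1$.

At each level, the cube of a given center has $O(1)$ possible sizes, whatever the translation. So each piece is marginal at some level with probability $O(\eta)$. By (5), we can fix a translation for which the marginal terms in Lemma 6 are negligible at all levels.

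**Induction.** For $j=D,\dots,0$ we construct a grouping in which each group $a$ lies in one cell $Q(a)$ of level $j$. Each group has a *share* $\gamma_a\ge0$, and the shares in each cell sum to one. We maintain that
$$\mathrm{Err}_j=\sum_a[\pi_a-\gamma_a\pi_{Q(a)}]$$
is negligible. At level $D$, each piece is a group and $\mathrm{Err}_D=0$.

To pass from $j$ to $j-1$, leave the non-cube cells of level $j-1$ unchanged. In a cube $Q^+$ of level $j-1$, fix a center $x^+$. Choose $G_1,\dots,G_{D'}\in\mathcal G$, with $D'\le D$, whose jets at $x^+$ form a basis of the span of $\Sigma(x^+)$ with at least half the supremal volume. By Cramer's rule, every $G\in\mathcal G$ is a linear combination of the $G_i$ plus some $G_0\in(2D+1)\mathcal G$ with $J_{x^+}G_0=0$.

For a level-$j$ cell $Q$ in $Q^+$, let $e_Q$ be the supremum of $|\pi_Q(G_0)|$ over such $G_0$. **The sum of all $e_Q$ is negligible.** Indeed, at a center $x$ of $Q$, (2) shows that $J_xG_0$ satisfies the hypothesis of (∗). So $G_0=G'+G''$ with $G''\in K\eta\mathcal G$. The contributions of the $G''$ are negligible by (5) and (6). For a non-cube cell, $G'$ contributes nothing. For a cube, $G'$ satisfies the hypothesis of Lemma 6.

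**Merging.** Give each old group in $Q^+$ the vector $v_a=(\gamma_a\pi_{Q(a)}(G_i))_{i\le D'}$. Fix an integer $n_1\ge2(D+1)$. Let $z_a$, initially one, be the unused fraction of group $a$. While $n'>n_1$ of the $z_a$ are nonzero, take a vertex of
$$\Big\{y\in[0,1]^{n'}:\ \sum y_a=n_1,\quad\sum y_az_av_a=\frac{n_1}{n'}\sum z_av_a\Big\}.$$
This polytope contains a constant vector, and a vertex has at most $D+1$ fractional coordinates. Create the group $\sum y_az_at_a$, and replace $z_a$ by $(1-y_a)z_a$. When the loop ends, the remainder forms one last group.

Each step uses at most $n_1+D+1$ old groups, exhausts at least $n_1/2$ of them, and splits at most $D+1$. The number of groups does not increase. If old groups involve at most $T'$ pieces, the whole level adds $O(T'M/n_1)$ piece–group incidences. Choose $n_1$ to make this at most $\epsilon M/D$. After $D$ levels, the group size is at most some $T_0(d,\nu,\epsilon)$.

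Each new group has the form $t_b=\sum_az_{ba}t_a$ with $\sum_bz_{ba}=1$. By construction, $\sum_az_{ba}v_a=\gamma_b\sum_av_a$ for shares $\gamma_b$ summing to one. Hence the functional
$$\sum_az_{ba}\gamma_a\pi_{Q(a)}-\gamma_b\pi_{Q^+}$$
vanishes on every $G_i$, so only $G_0$ contributes to its value at $G$. Summing over $b$ and $Q^+$ gives
$$\mathrm{Err}_{j-1}\le\mathrm{Err}_j+2\sum_Qe_Q .$$

**The top level.** At level $0$, a non-cube cell has $[\pi_Q]=0$. In a cube, every $G\in\mathcal G$ has $|J_xG|_{x,\ell_Q}\lesssim1/\eta$ at each center $x$. So $\sum_Q[\pi_Q]$ is negligible by Lemma 6, and therefore so is $\sum_a[\pi_a]\le\mathrm{Err}_0+\sum_Q[\pi_Q]$. $\square$

### 5.6 Proof of Theorem 2

Take the grouping of Lemma 7, and let $X_a$ be the set of centers of group $a$.

**Cancelling the moments.** For $|Y|\le k_1N'$, consider the convex set of tuples of jets on $X_a$ of those $F$ with $\|F\|\le1$ and values $0$ on $Y$. By Lemma 4(a), $\pi_a\le K[\pi_a]$ on the intersection of these sets. Apply Helly's theorem to them and the half-space $\{\pi_a>K[\pi_a]\}$. The same bound then holds on the intersection of at most $DT_0$ of them.

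Let $Y_a$ be the union of the corresponding sets $Y$. Then $|\pi_a(F)|\lesssim[\pi_a]\|F\|$ whenever $F$ has values $0$ on $Y_a$. By duality, some vector $\rho_a$ supported on $Y_a$ satisfies
$$\|\pi_a-\rho_a\|\lesssim[\pi_a],\qquad|Y_a|\le DT_0k_1N'.\tag{11}$$
There are $O(M)$ groups, and neither this bound nor $T_0$ depends on $K_1$. Fix $K_1$ so large that $\sum|Y_a|\le\epsilon|E|$.

Define vectors in $\mathbb R^E$ by
$$\xi_a=\chi_a\mu-\rho_a=\phi_a+(\pi_a-\rho_a).$$
Each has $O(N)$ sites. By Lemmas 5 and 7 and by (11),
$$\|\xi_a\|\le\|\chi_aU\|_2+e_a,\qquad\sum_ae_a\ \text{negligible}.\tag{12}$$
Moreover $\mu=\sum_a\xi_a+\rho$, where $\rho=\sum_a\rho_a$.

**The remainder.** Let $f\in\mathbb R^E$ satisfy $|\xi^Tf|\le\|\xi\|$ for all $k_1N'$-sparse $\xi$. Then on any $k_1N'$ sites, $f$ agrees with the values of a test function of norm at most one. Lemma 4(a) gives a $G$ that is $K$-compatible with $f$. Lemma 4(b) gives $F_a$ of norm $O(1)$ with values $f$ on $Y_a$ and the jets of $G$ on $X_a$. Therefore
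$$\rho^Tf=\sum_a\rho_a(F_a)=\sum_r\pi_r(G)-\sum_a(\pi_a-\rho_a)(F_a).$$
This is negligible by (4), (11) and Lemma 7. By the bipolar theorem, $\rho$ is a finite sum of $k_1N'$-sparse vectors $\xi'_i\in\mathbb R^E$ with $\sum\|\xi'_i\|$ negligible.

**Choosing the scale.** Let $N'$ range over $J$ consecutive powers of two, starting at the first above $N_0(d)$. If $|E|<K_1N'$ for one of them, then $|E|$ is bounded and $\mu$ is its own decomposition. Otherwise $M\ge1$ for all of them.

Hardy's inequality and (3) give $\sum_{i\ge1}(\Gamma(i)/i)^2\lesssim\|\mu\|^2$. Since $\Gamma(i)/i$ is nonincreasing,
$$\Gamma(M)^2/M\lesssim\sum_{M/2<i\le M}(\Gamma(i)/i)^2 .$$
So one of the $J$ choices has $\Gamma(M)\lesssim\sqrt{M/J}\,\|\mu\|$.

No constant above depends on $N'$. Given $\delta_0>0$, we can therefore choose first $\eta$ and then $J$ so that
$$\sum_ae_a+\sum_i\|\xi_i'\|\le\delta_0Mw,\qquad w=\|\mu\|/\sqrt M .$$

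**The weights.** The parts of the decomposition are:

- $\xi_a/p_a$, with weight $p_a=\max\{1,e_a/w\}$;
- $\xi_i'/p_i'$, with weight $p_i'=\|\xi_i'\|/w$.

Zero vectors are dropped. The weighted sum of the parts is $\mu$, and each part has $O(N)$ sites. We have $e_a^2/p_a\le we_a$. By (9), (12) and Minkowski's inequality,
$$\sum_a\frac{\|\xi_a\|^2}{p_a}+\sum_i\frac{\|\xi_i'\|^2}{p_i'}\le\big((1+\sqrt{\delta_0})^2+\delta_0\big)\|\mu\|^2 .$$

Lemmas 3(a) and 7 and the choice of $K_1$ give $\sum_a|\xi_a|_0\le(1+3\epsilon)|E|$. The groups with $p_a>1$ and the remainder parts have total weight at most $\delta_0M$. They add $O(\delta_0|E|)$ to the weighted support size.

Finally, a site is intact unless it lies in two pieces, in a piece that belongs to two groups, in some $Y_a$, or in a group with $p_a>1$. These cases cover at most $3\epsilon|E|+O(\delta_0|E|)$ sites.

Take $\delta_0$ small in terms of $d,\nu,\epsilon$. All the required bounds then hold with $4\epsilon$, and $N$ is bounded in terms of $d,\nu,\epsilon$. $\square$

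## 6 Conclusion

For Matérn covariances of fixed dimension and non-integer smoothness, plain POSS comes arbitrarily close to the optimal $R^2$ in polynomial expected time, while forward regression can be arbitrarily bad. Near-optimality needs neither an ordering of the sensors, nor a Markov property, nor good conditioning, nor a tailored isolation function.

The exponent obtained here is far too large to predict practical running times. The guarantee is multiplicative for $R^2$, not for the residual error. Integer smoothness remains open, because the proof uses both $m<\nu$ and $\nu<m+1$. Since Section 4 uses only Theorem 2, any other covariance family with such a decomposition inherits the same guarantee for POSS.
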